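\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{url}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Hau}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\Term}[1]{\textbf{\textit{#1}}}

\begin{document}
\title{Elementary Proof of the Normalized Maximum Likelihood Formula for Continuous Probability Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized maximum likelihood code length contains a normalizing integral over the data space, known as the model complexity. Suzuki, Fukuzawa, and Yamanishi proved that, for continuous models, it can be obtained by integrating an explicit density of the estimator over the parameter space. Their proof quotes Federer's coarea formula, which carries all of the difficulty. We give a short proof of their theorem, explicit density included, that quotes neither the coarea formula nor the area formula. On each of countably many pieces of the data space, an explicit perturbation of the identity makes the estimator linear while almost preserving distances. For a linear estimator, Tonelli's theorem suffices. Measurability follows from the same estimate, and critical points need no separate treatment.
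\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} selection by the minimum description length principle compares candidate models by how well they compress the data \cite{Grunwald}. The standard measure of this is the \Term{normalized maximum likelihood (NML) code length} \cite{Shtarkov}, \cite{Rissanen96}. For densities $\{p_\theta\}_{\theta\in\Theta}$ on a data space $\X$, with maximum likelihood estimator (MLE) $f$, the code length of $x$ is
\begin{equation}
-\log p_{f(x)}(x)+\log\int_{\X}p_{f(x')}(x')\dd x'.
\end{equation}
The integral is the \Term{model complexity (MC)}. Its dimension grows with the sample size, so one would like to move it to the parameter space.

For discrete models, this is done by grouping the data according to the value of the estimator, as in Barron et al.~\cite{BRY} and Rissanen \cite{Rissanen07}. The continuous counterpart is
\begin{equation}\label{eq:intro}
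\int_{\X}p_{f(x)}(x)\dd x=\int_{\Theta}q_\theta(\theta)\dd\theta,
\end{equation}
where $q_\theta$ is a suitable probability density function (PDF) of the estimator under $p_\theta$. This formula was in use (e.g., \cite{Rissanen00}, \cite{HY}) well before Suzuki, Fukuzawa, and Yamanishi \cite{SFY} justified it. For a Lipschitz estimator whose Jacobian is positive almost everywhere, they wrote $q_\theta$ as a Hausdorff integral over level sets \cite[Theorem~9]{SFY} and proved \eqref{eq:intro} for that PDF \cite[Theorem~10]{SFY}.

Both results are deduced from the coarea formula \cite{Federer59}, which is quoted without proof. The later treatment by Lau and Choi \cite{LC} also quotes it. A reader who wants a complete proof of \eqref{eq:intro} is therefore sent to geometric measure theory. We ask: \textbf{can the whole theorem be proved briefly from basic measure theory?}

We show that it can. Let $A$ be a matrix close to the derivative of $f$ at some point, and let $A^+$ be its right pseudoinverse. Our key idea is to use the map
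\begin{equation}\label{eq:Phi}
\Phi_A(x)\coloneqq x+A^+\bigl(f(x)-Ax\bigr).
\end{equation}
It satisfies $f=A\Phi_A$ exactly, so it sends the level sets of $f$ into parallel planes. Its derivative at the point is close to the identity, so on a suitable piece it changes volumes and surface areas only slightly. This reduces the problem to integration over parallel planes.

This paper offers the following.
\begin{itemize}
\item We prove Theorems 9 and 10 of \cite{SFY} at full strength: with the same PDF, for estimators that need not be MLEs or continuously differentiable, with a luckiness weight, and with infinite values allowed.
\item Apart from basic integration theory, the argument uses only the agreement of Hausdorff and Lebesgue measure on affine subspaces. It needs no inverse function theorem and no nonlinear change of variables. Lipschitz continuity enters only in Remark~\ref{rem:scope}, which matches the setting of \cite{SFY} with ours.
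\end{itemize}
The decomposition that we prove along the way, Lemma~\ref{lem:dec}, is the classical coarea identity restricted to regular points. Our contribution is the short proof, not that identity.

Section~\ref{sec:def} fixes the setting, and Section~\ref{sec:prev} compares our argument with earlier ones. Section~\ref{sec:key} proves the decomposition, from which Section~\ref{sec:main} obtains the two theorems.

\section{Notation and Definitions}\label{sec:def}
\subsection{Notation}
Fix integers $D\ge K\ge1$ and put $m\coloneqq D-K$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $a,b\in[0,\infty]$ and $c\ge1$, we write
\begin{equation}
a\asymp_c b\quad\Longleftrightarrow\quad c^{-1}b\le a\le cb.
\end{equation}
This relation is preserved by sums and integrals, and its constants multiply along chains.

For a $K\times D$ matrix $A$ of rank $K$, define
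\begin{equation}
JA\coloneqq\sqrt{\det(AA^\top)},\qquad A^+\coloneqq A^\top(AA^\top)^{-1}.
\end{equation}
Such matrices form an open set on which $JA>0$ and $A^+$ are continuous, and $AA^+=I$. The symbols $A^{-1}(y)$ and $f^{-1}(y)$ denote preimages.

We write $\Leb^s$ for Lebesgue measure, and $\mathrm{d}x$, $\mathrm{d}y$, $\mathrm{d}\theta$ for integration against it. The Hausdorff measure $\Hau^s(S)$ is the limit, as $\delta\downarrow0$, of the infimum of $\sum_j\omega_s(\operatorname{diam}C_j/2)^s$ over countable covers of $S$ by sets $C_j$ of diameter at most $\delta$. Here $\omega_s$ is the volume of the unit ball of $\R^s$. In dimension zero, both measures are counting measure. We use the standard facts that $\Hau^s$ is a measure on Borel sets and that
\begin{equation}\label{eq:HL}
\Hau^s=\Leb^s\quad\text{on each $s$-dimensional affine subspace}
\end{equation}
\cite[Chapter~2]{EG}.

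\subsection{Probabilistic model and model complexity}
The data space $\X\subset\R^D$ and the parameter space $\Theta\subset\R^K$ are Lebesgue measurable. Each $\theta\in\Theta$ indexes a probability measure $\mu_\theta$ with a specified PDF $p_\theta\colon\X\to[0,\infty)$. An \Term{estimator} is a measurable map $f\colon\X\to\Theta$. Its distribution under $\mu_\theta$ is $(f_\sharp\mu_\theta)(B)\coloneqq\mu_\theta(\{x\in\X: f(x)\in B\})$.

\begin{definition}[luckiness model complexity]
Given a weight $v\colon\Theta\to[0,\infty)$, called the \Term{luckiness}, set
\begin{equation}\label{eq:comp}
\Comp_v\coloneqq\int_\X p_{f(x)}(x)\,v(f(x))\dd x.
\end{equation}
The MC is the case in which $f$ is an MLE and $v=1$.
\end{definition}
This definition presupposes that the integrand is Lebesgue measurable. We assume nothing else about the dependence of $p_\theta$ on $\theta$. Integrands given on $\X$ are extended by zero outside $\X$, and a product with a factor $v(\theta)=0$ is read as zero.

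\subsection{Regular estimators and level-set measures}
\begin{definition}[regular estimator]\label{def:reg}
Suppose that $f$ is the restriction of a continuous map, also written $f$, from an open set $\Omega\supset\X$ to $\R^K$. Let $R$ be the set of $x\in\Omega$ at which $f$ is differentiable and $\nabla f(x)$ has rank $K$. On $R$, put $Jf(x)\coloneqq J(\nabla f(x))$. We call $f$ \Term{regular} if $\Leb^D(\X\setminus R)=0$.
\end{definition}
From now on, $f$ is regular. The set $R$ and the function $Jf$ are Borel. Indeed, partial derivatives are limits of continuous difference quotients, and continuity lets us test differentiability with rational $\varepsilon$, $\delta$, and increments.

\begin{definition}[level-set measure]
For $y\in\R^K$, let
\begin{equation}\label{eq:nu}
\nu_y(S)\coloneqq\int_{S\cap R\cap f^{-1}(y)}\frac{\mathrm{d}\Hau^m(x)}{Jf(x)}
\end{equation}
for Borel $S\subset\R^D$. We use the same symbol for the completion of this measure.
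\end{definition}

\begin{remark}[the setting of \cite{SFY} is included]\label{rem:scope}
In \cite{SFY}, $f$ is Lipschitz on $\X$ and its Jacobian is defined and positive almost everywhere. If $L$ is a Lipschitz constant, the formula $\inf_{z\in\X}(f_k(z)+L|x-z|)$ extends each coordinate $f_k$ to a Lipschitz function on $\R^D$. A Lipschitz function on $\R^D$ is differentiable almost everywhere by Rademacher's theorem \cite[Theorem~3.2]{EG}, which \cite{SFY} also uses to make sense of $Jf$. Hence $f$ is regular.

The weight in \cite{SFY} is $1/Jf$ where $Jf$ is defined and positive, and zero elsewhere. With $Jf$ defined at the points of differentiability, this is the weight in \eqref{eq:nu}. One could instead require only partial derivatives, or treat the boundary of $\X$ differently. That changes the weight on a Lebesgue null set, and the Appendix shows that neither theorem is affected.
\end{remark}

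\section{Review of Previous Derivations}\label{sec:prev}
\subsection{Derivation by Suzuki et al.~\cite{SFY}}
The starting point of \cite{SFY} is the coarea formula: for Lipschitz $f\colon\R^D\to\R^K$ and measurable $S$,
\begin{equation}\label{eq:coarea}
\int_S Jf(x)\dd x=\int_{\R^K}\Hau^m\bigl(S\cap f^{-1}(y)\bigr)\dd y,
\end{equation}
where $Jf=0$ at points of rank less than $K$. The authors pass from sets to functions and then divide by $Jf$, reaching
\begin{equation}\label{eq:dec}
\int_\X h(x)\dd x=\int_{\R^K}\left(\int h\dd\nu_y\right)\mathrm{d}y
\end{equation}
for $h\ge0$. Their two theorems follow by choosing $h$.

No proof of the full result can bypass \eqref{eq:dec}. If all the $p_\theta$ equal one density $h$, then their MC formula is exactly \eqref{eq:dec}. Abstract disintegration \cite{CP} supplies measures on the level sets, but it does not by itself identify them with \eqref{eq:nu}. Thus the task is to shorten the proof of \eqref{eq:dec}.

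\subsection{Derivations of the coarea formula}
The proof of \eqref{eq:coarea} on which \cite{SFY} relies is that of Evans and Gariepy \cite[Section~3.4]{EG}. It is also the closest predecessor of our argument. After the linear case, it has three parts.
\begin{enumerate}
\item A covering inequality of Eilenberg type controls null sets and helps to show that the right-hand integrand of \eqref{eq:coarea} is measurable.
\item Where $Jf>0$, selected coordinates are appended to $f$ to form a map into $\R^D$. This map is compared piecewise with linear automorphisms, using a lemma developed for the area formula. A further argument compares the resulting Jacobians with $Jf$.
\item Where $Jf=0$, the map is perturbed on a space of higher dimension, and the first two parts are applied there.
\end{enumerate}
We keep the strategy of the second part, namely comparison with linear maps up to a factor tending to one. The formula \eqref{eq:Phi} replaces its construction. Because our linear map $A$ is chosen directly near $\nabla f(x)$, the comparison of Jacobians is just continuity of the determinant. The first part becomes unnecessary, since our estimate holds on every level set and so yields measurability. The third part becomes unnecessary, since $\nu_y$ is carried by $R$.

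Other expositions begin with smooth submersions and then extend to Lipschitz maps \cite{Nicolaescu}. The recent proof of Esmayli, Goldstein, and Haj{\l}asz \cite{EGH} covers metric-space targets. It uses $C^1$ approximation through Whitney's extension theorem, an implicit function theorem, and a Sard-type theorem. These works prove more than \eqref{eq:dec}, and we need none of those tools.

Two further devices below are borrowed. Indexing Borel pieces by a countable dense set of matrices follows Federer \cite[3.2.2]{Federer69}. Correcting the identity through a right inverse of the derivative is familiar from proofs of the submersion theorem and of Graves's theorem \cite{Graves}.

\section{Key Idea: Straightening the Level Sets}\label{sec:key}
\subsection{Linear maps and almost isometries}
We begin with two observations.

First, let $A$ have rank $K$ and let $S\subset\R^D$ be Borel. Then
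\begin{equation}\label{eq:linear}
\int_{\R^K}\frac{\Hau^m(S\cap A^{-1}(y))}{JA}\dd y=\Leb^D(S),
\end{equation}
and the integrand is Borel. To see this, choose orthonormal coordinates in which $A=[M\ \ 0]$ with $M$ square. Then $JA=|\det M|$ and $A^{-1}(y)=\{M^{-1}y\}\times\R^m$. By \eqref{eq:HL} and the substitution $y=Mu$, the claim is Tonelli's theorem on $\R^K\times\R^m$.

Second, call a map $\Phi$ from $E\subset\R^D$ to $\R^D$ a \Term{$t$-isometry} if $|\Phi(x')-\Phi(x)|\asymp_t|x'-x|$ for all $x,x'\in E$. Both $\Phi$ and its inverse multiply diameters by at most $t$. The definition of $\Hau^s$ therefore gives
\begin{equation}\label{eq:distort}
\Hau^s(\Phi(S))\asymp_{t^s}\Hau^s(S)\qquad(S\subset E).
\end{equation}
This includes $\Hau^D=\Leb^D$. Moreover, $\Phi$ extends by continuity to a $t$-isometry on the closure of $E$. The extension is a homeomorphism between closed sets, so $\Phi(S)$ is Borel whenever $S$ is.

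\subsection{Straightening a regular estimator}
\begin{lemma}[straightening]\label{lem:straight}
For each $t>1$, there is a countable Borel partition $\{E_i\}$ of $R$, with rank-$K$ matrices $A_i$ and $t$-isometries $\Phi_i\colon E_i\to\R^D$, such that
\begin{equation}\label{eq:straight}
f=A_i\Phi_i\quad\text{and}\quad Jf\asymp_t JA_i\quad\text{on }E_i.
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be a rational $K\times D$ matrix of rank $K$, and let $U\subset\Omega$ be an open ball with rational center and radius. The map $\Phi_A$ of \eqref{eq:Phi} is continuous, and $A\Phi_A=f$ because $AA^+=I$. Let $E(A,U)$ consist of those $x\in R\cap U$ for which $Jf(x)\asymp_t JA$ and
\begin{equation}\label{eq:piece}
|\Phi_A(x')-\Phi_A(x)|\asymp_t|x'-x|\quad\text{for all }x'\in U.
\end{equation}
Condition \eqref{eq:piece} defines a relatively closed subset of $U$. So $E(A,U)$ is Borel, and $\Phi_A$ is a $t$-isometry on it.

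These countably many sets cover $R$. Given $x\in R$, choose a rational $A$ so close to $\nabla f(x)$ that it has rank $K$, that $Jf(x)\asymp_t JA$, and that
\[
\|\nabla\Phi_A(x)-I\|=\|A^+(\nabla f(x)-A)\|<1-t^{-1}.
\]
By the definition of the derivative,
\[
|\Phi_A(x')-\Phi_A(x)-(x'-x)|\le(1-t^{-1})|x'-x|
\]
for all $x'$ in a sufficiently small rational ball $U\ni x$. The triangle inequality and $2-t^{-1}\le t$ give \eqref{eq:piece}, so $x\in E(A,U)$. Finally, enumerate the sets and remove from each one its predecessors.
\end{proof}

\begin{example}\label{ex:ellipse}
Consider the estimator $f(x)=x_1^2+4x_2^2$, used as an illustration in \cite{SFY}. For $A=\nabla f(1,0)=[2\ \ 0]$, we get $\Phi_A(x)=(f(x)/2,\,x_2)$. This map sends each ellipse $f^{-1}(y)$ into a vertical line, and its derivative at $(1,0)$ is the identity.
\end{example}

\subsection{Decomposing the integral}
\begin{lemma}[decomposition]\label{lem:dec}
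Let $h\colon\X\to[0,\infty]$ be Lebesgue measurable. Then $\int h\dd\nu_y$ is defined for almost every $y$, it is measurable in $y$, and \eqref{eq:dec} holds in $[0,\infty]$.
\end{lemma}
\begin{proof}
Fix a Borel set $S\subset R$. For $t>1$, take the partition of Lemma~\ref{lem:straight} and put $S_i\coloneqq S\cap E_i$. Since $f=A_i\Phi_i$, the map $\Phi_i$ sends $S_i\cap f^{-1}(y)$ onto $\Phi_i(S_i)\cap A_i^{-1}(y)$. By \eqref{eq:straight} and by \eqref{eq:distort} with $s=m$, we have for \emph{every} $y$
\begin{equation}\label{eq:sandwich}
\nu_y(S)\asymp_{t^{m+1}}g_t(y)\coloneqq\sum_i\frac{\Hau^m\bigl(\Phi_i(S_i)\cap A_i^{-1}(y)\bigr)}{JA_i}.
\end{equation}
By \eqref{eq:linear} and by \eqref{eq:distort} with $s=D$, the function $g_t$ is Borel and
\begin{equation}\label{eq:total}
\int_{\R^K}g_t(y)\dd y=\sum_i\Leb^D(\Phi_i(S_i))\asymp_{t^D}\Leb^D(S).
\end{equation}
By \eqref{eq:sandwich}, $\nu_y(S)=\lim_n g_{1+1/n}(y)$ in $[0,\infty]$, so $y\mapsto\nu_y(S)$ is Borel. By \eqref{eq:sandwich} and \eqref{eq:total}, its integral is within a factor $t^{D+m+1}$ of $\Leb^D(S)$. Letting $t\downarrow1$ gives
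\begin{equation}\label{eq:sets}
\int_{\R^K}\nu_y(S)\dd y=\Leb^D(S).
\end{equation}

Linearity and monotone convergence extend \eqref{eq:sets} from indicators to all nonnegative Borel functions on $R$. The given $h$ agrees on $R$ with such a function outside a Borel null set $N\subset R$. By \eqref{eq:sets}, $\nu_y(N)=0$ for almost every $y$, so the identity holds for $h$ too. Finally, $\int_R h\dd x=\int_\X h\dd x$, because $\X\setminus R$ is null and $h$ vanishes outside $\X$.
\end{proof}

\section{Main Results}\label{sec:main}
By Remark~\ref{rem:scope}, the next two theorems contain Theorems 9 and 10 of \cite{SFY}, respectively.

\begin{theorem}[PDF of the estimator]\label{thm:pdf}
Let $f$ be a regular estimator. For each $\theta\in\Theta$, the function
\begin{equation}\label{eq:q}
q_\theta(y)\coloneqq\int_{\X\cap R\cap f^{-1}(y)}\frac{p_\theta(x)}{Jf(x)}\dd\Hau^{D-K}(x)
\end{equation}
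is a PDF of $f_\sharp\mu_\theta$. That is, for every Lebesgue measurable $B\subset\Theta$,
\begin{equation}\label{eq:pdf}
(f_\sharp\mu_\theta)(B)=\int_B q_\theta(y)\dd y.
\end{equation}
\end{theorem}
\begin{proof}
If $Z\subset\R^K$ is a Borel null set, then $R\cap f^{-1}(Z)$ is null by \eqref{eq:sets}. Hence $h(x)\coloneqq1_B(f(x))\,p_\theta(x)$ is Lebesgue measurable on $\X$. Since $\nu_y$ is carried by $f^{-1}(y)$, we have $\int h\dd\nu_y=1_B(y)\,q_\theta(y)$ for almost every $y$. Lemma~\ref{lem:dec} gives \eqref{eq:pdf}.
\end{proof}

\begin{theorem}[MC formula for continuous models]\label{thm:mc}
Let $f$ be a regular estimator, and let $q_\theta$ be given by \eqref{eq:q}. Whenever \eqref{eq:comp} is defined,
\begin{equation}\label{eq:mc}
\Comp_v=\int_\Theta q_\theta(\theta)\,v(\theta)\dd\theta
\end{equation}
holds in $[0,\infty]$. The choice $v=1$ gives \eqref{eq:intro}.
\end{theorem}
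\begin{proof}
Apply Lemma~\ref{lem:dec} to $h(x)\coloneqq p_{f(x)}(x)\,v(f(x))$. For $y\in\Theta$, we have $h=v(y)\,p_y$ on $f^{-1}(y)$, so the inner integral in \eqref{eq:dec} is $v(y)\,q_y(y)$. For $y\notin\Theta$, the level set misses $\X$, and the inner integral is zero.
\end{proof}

\begin{example}[a normal scale model]
Let $f$ be as in Example~\ref{ex:ellipse}, with $\X=\R^2\setminus\{0\}$ and $\Theta=(0,\infty)$. It is the MLE for $p_\theta(x)=\frac{2}{\pi\theta}e^{-f(x)/\theta}$, and it is regular although not globally Lipschitz. The curve $\phi\mapsto\sqrt y\,(\cos\phi,\frac12\sin\phi)$, $0\le\phi<2\pi$, traverses $f^{-1}(y)$ at speed $Jf/4$. Thus $\nu_y$ has mass $\pi/2$, and $q_\theta(y)=e^{-y/\theta}/\theta$. For $v=1_{[a,b]}$ with $0<a<b$, Theorem~\ref{thm:mc} gives $\Comp_v=e^{-1}\log(b/a)$.
\end{example}

\begin{remark}[other choices of the PDF]
Suzuki et al.\ ask whether other PDFs $\tilde q_\theta$ of $f_\sharp\mu_\theta$ may be used in \eqref{eq:mc}. Arbitrary ones may not, since resetting each $\tilde q_\theta(\theta)$ to zero leaves a PDF. They may be used, however, if $f$ is a regular MLE and both $\theta\mapsto p_\theta(x)$ and $\theta\mapsto\tilde q_\theta(y)$ are continuous for all $x\in\X$ and $y\in\Theta$.

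To prove this, take a countable dense set $Q\subset\Theta$. By Theorem~\ref{thm:pdf}, almost every $y\in\Theta$ satisfies $\tilde q_\theta(y)=\int p_\theta\dd\nu_y$ for all $\theta\in Q$. Fix such a $y$, and let $\theta_n\in Q$ tend to $y$. On $f^{-1}(y)$, we have $p_{\theta_n}\to p_y$, and $p_{\theta_n}\le p_y$ because $f$ is an MLE. This bound and Fatou's lemma give $\int p_{\theta_n}\dd\nu_y\to q_y(y)$. Hence $\tilde q_y(y)=q_y(y)$ for almost every $y\in\Theta$.
\end{remark}

\section{Conclusion}
We have reproved the MC formula of Suzuki, Fukuzawa, and Yamanishi, together with their expression for the PDF of the estimator, without quoting the coarea formula. The map \eqref{eq:Phi} makes a regular estimator linear on each of countably many pieces, with arbitrarily small distortion. Tonelli's theorem handles each piece, and letting the distortion vanish gives the formula.

\appendix[Independence of the Convention for the Jacobian]
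The following lemma is needed only for the last sentence of Remark~\ref{rem:scope}. It is the null-set case of Eilenberg's inequality, proved by the classical covering argument; see \cite{EH} for the history.

\begin{lemma}
Let $f\colon\X\to\R^K$ be $L$-Lipschitz, and let $N\subset\X$ satisfy $\Leb^D(N)=0$. Then $\Hau^m(N\cap f^{-1}(y))=0$ for almost every $y$.
\end{lemma}
\begin{proof}
For each $n$, cover $N$ by cubes of total volume less than $2^{-n}$. List all these cubes as $C_1,C_2,\dots$, with diameters $d_i$. Then $\sum_i d_i^D<\infty$, and every tail of the list covers $N$. Each $f(C_i\cap\X)$ lies in a closed ball $B_i$ of radius $Ld_i$, and
\[
\int_{\R^K}\sum_i d_i^m\,1_{B_i}(y)\dd y=\omega_KL^K\sum_i d_i^D<\infty.
\]
So the series under the integral converges for almost every $y$. For such a $y$, the cubes with $i\ge k$ and $y\in B_i$ cover $N\cap f^{-1}(y)$. As $k\to\infty$, their diameters tend uniformly to zero, and the sum of their $d_i^m$ tends to zero.
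\end{proof}

Thus, for a Lipschitz estimator, changing the weight on a Lebesgue null set changes $q_\theta(y)$ only for $y$ in one null set, which does not depend on $\theta$. Both \eqref{eq:pdf} and \eqref{eq:mc} remain valid.

\end{document}
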